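\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Near-Optimal Replay for Lifelong Stochastic Simple Bilevel Optimization with Convex Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

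\begin{document}
\maketitle

\begin{abstract}
We study simple bilevel optimization in the lifelong setting that motivates it. Convex tasks $g_1,\dots,g_K$ with a common minimizer on a compact convex set of diameter $D$ arrive in an arbitrary order. After every arrival, the learner must return a point that is $\epsilon_g$-optimal for each task seen so far, and $\epsilon_f$-optimal for a $\mu$-strongly convex upper-level function ($\mu\ge0$) over their common minimizers. Solving every stage afresh queries a task a number of times proportional to $K$. We give a projection-based method whose lifetime cost per task is only polylogarithmic in $K$: with $\epsilon=\min\{\epsilon_f,\epsilon_g\}$, it uses $\tO(\rho/\epsilon^2)$ stochastic subgradients of bounded second moment, or $\tO(n+\rho\sqrt n/\epsilon)$ component queries for smooth sums of $n$ terms. Here $\rho\le1+\Delta/(\epsilon_f+\mu D^2)$, and $\Delta$ is the amount by which the tasks raise the optimal upper-level value. For minimum-norm selection $\rho$ is constant, so retaining a stochastic task through the whole sequence costs the same as learning it once, in the worst case and up to logarithms. For long enough sequences in high dimension, and in a stated parameter range, we prove matching lower bounds for all randomized algorithms. When tasks may also retire and there is no upper level, we show that the optimal cost is governed by the quadratic variation of the solution path.
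\end{abstract}

\section{Introduction}
In a simple bilevel problem, an upper-level function $f$ is minimized over the minimizers of a convex lower-level function. Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari \cite{cao} showed that, for smooth convex functions, both levels can be solved to accuracy $\epsilon$ with $\tO(1/\epsilon^2)$ stochastic queries, or with $\tO(\sqrt n/\epsilon)$ queries for finite sums. One of their main motivations is lifelong learning, where the lower level holds what has already been learned. Their theorems treat one such problem. A lifelong learner faces a sequence of them: task $g_k$ arrives at stage $k$, and the problem becomes
\begin{equation}\label{eq:prob}
\min_{x}\ f(x)\qquad\text{s.t.}\qquad x\in\X_k^*:=\bigcap_{j\le k}\argmin_{z\in\Z}g_j(z),\qquad k=1,\dots,K.
\end{equation}
The sets $\X_k^*$ are the ones maintained by the \emph{ideal continual learner} of Peng, Giampouras and Vidal \cite{icl}.

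The cost that matters in \eqref{eq:prob} is \emph{replay}: the number of times a task is queried during the learner's life. Each new task can move the model, any move can damage any old task, and the damage is seen only through noisy queries. Solving each stage separately makes the replay of a task grow linearly in $K$. We ask whether a learner can be correct on every task at every stage with a per-task budget that hardly depends on $K$, and what the smallest such budget is.

\begin{table}[t]\small\centering
\caption{Queries per task for convex problems, with $\epsilon=\min\{\epsilon_f,\epsilon_g\}$ and $\rho$ as in \eqref{eq:rho}. The lower bounds concern the average over tasks and hold in the range of Theorem~\ref{thm:lb}.}\label{tab}
\begin{tabular}{lllll}\toprule
Reference&Oracle&Scope&Upper bound&Lower bound\\\midrule
SBCGI \cite{cao}&stochastic, smooth&$K=1$&$\tO(1/\epsilon^2)$&\\
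SBCGF \cite{cao}&finite-sum, smooth&$K=1$&$\tO(\sqrt n/\epsilon)$&\\
Re-solving by \cite{mero}&stochastic, Lipschitz&all stages, $f=0$&$\tO(K/\epsilon^2)$&\\\midrule
Algorithm~\ref{alg:main}&stochastic, Lipschitz&all stages&$\tO(\rho/\epsilon^2)$&$\Omega(\rho/\epsilon^2)$\\
Algorithm~\ref{alg:main}&finite-sum, smooth&all stages&$\tO(n+\rho\sqrt n/\epsilon)$&$\Omega(\rho\sqrt n/\epsilon)$\\\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions.} We answer this question for convex problems on a compact set, counting oracle queries and allowing projections (Table~\ref{tab}). The main tool is a stochastic subgradient method whose path has nearly bounded quadratic variation at every time scale. Along such a path, all the old losses can be monitored continuously for about the price of estimating each of them once.
\begin{itemize}
\item (Growing lower level) If the tasks have a common minimizer, every stage of \eqref{eq:prob} can be solved with $\tO(\rho/\epsilon^2)$ stochastic queries per task, or $\tO(n+\rho\sqrt n/\epsilon)$ in the smooth finite-sum case (Theorem~\ref{thm:main}). The tasks may be chosen adaptively. Without a common minimizer, we approximate the best worst-task excess loss within a factor $1+\alpha$, plus $\epsilon_g$, at $\tO(1/\alpha)$ times the cost (Corollary~\ref{cor:conflict}).
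\item (Drifting lower level) Suppose tasks may retire, there is no upper level, and the live tasks always share a minimizer. Then $\rho$ is replaced by $1+V/D^2$, where $V$ is the quadratic variation of any path of solutions during the life of the task (Theorem~\ref{thm:drift}). The method does not need to know $V$.
\item (Lower bounds) For large $K$ and dimension, and in the range stated in Theorem~\ref{thm:lb}, Theorems~\ref{thm:main} and~\ref{thm:drift} are optimal up to logarithms among randomized algorithms. The Lipschitz lower bound holds even for an exact oracle, so noise costs only logarithmic factors. In the smooth case, accelerated rates are impossible.
\end{itemize}

\subsection{Related work}
\noindent\textbf{Simple bilevel optimization.} The methods of \cite{cao} extend the cutting-plane method of \cite{jiang} and improve the $\mathcal O(\epsilon^{-4})$ bound of \cite{jal}. Variants with a standard linear minimization oracle appear in \cite{gsh}. Bisection on the upper-level value, which we also use, gives near-optimal deterministic rates, including $\tO(\epsilon^{-1/2})$ for smooth problems \cite{wsj,fcbio}. In all these works the lower level is fixed.

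\smallskip\noindent\textbf{Continual learning.} Gradient episodic memory \cite{gem} consults every old task at every update. The paper \cite{icl} formulates learning without forgetting as a sequence of bilevel problems under the common-minimizer assumption, and implements it for linear regression and matrix factorization. Without replay, average forgetting is controlled for cyclic or random task orders \cite{evron,sk}, but it can be catastrophic for arbitrary orders \cite{evron}. Memory lower bounds are proved in \cite{cpp}. We keep oracle access to old tasks and count how often it is used.

\smallskip\noindent\textbf{Many losses and moving constraints.} For $K$ losses given in advance, the largest risk or excess risk can be minimized with $\tO(K/\epsilon^2)$ samples \cite{hjz,mero}. With exact oracles, $\tO(K\epsilon^{-2/3}+\epsilon^{-2})$ queries minimize the largest loss \cite{ball,bias}. These methods produce a single model. For $f=0$ we match the first bound while producing all $K$ models, and we show that the second cannot be matched. Work on chasing convex functions and bodies \cite{agg,sc} bounds movement when each request is fully known. In particular, \cite{sc} controls distances between successive minimizers through strong convexity, as we do in \eqref{eq:local}. We know of no earlier bound for \eqref{eq:prob} comparable to ours.

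\smallskip\noindent\textbf{Borrowed tools.} Tracking the \emph{value} of the lower-level function by a recursive estimator comes from \cite{cao}, building on \cite{spider}. Trees of difference estimators appear in \cite{afkt,wz}, control variates in \cite{svrg}, and gradients at a random point of a segment in \cite{zljsj}. Stepping on a violated constraint is due to Polyak \cite{polyak}, and our treatment of the domain follows \cite{co}. Our update is gradient descent in a dyadic dictionary, as used for dynamic regret in \cite{zcp,jo}. The point here is that, on a feasibility problem, this update also bounds the multiscale variation of its \emph{own} iterates.

\section{Preliminaries}
\subsection{Motivating examples}
\noindent\textit{Example 1: Minimum-norm continual learning.} Let $g_j$ be the expected loss of an over-parameterized linear model on the $j$-th distribution, let $0\in\Z$, and select among the common minimizers with $f(x)=\frac12\|x\|^2$. This combines the lexicographic regularization and lifelong learning examples of \cite{cao}. Here $\rho\le3/2$. A validation loss is another natural choice of $f$.

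\smallskip\noindent\textit{Example 2: A changing environment.} Suppose only the latest $W$ tasks must be retained, and their common solution takes $W$ orthogonal steps of length $D/\sqrt W$ while a given task is live. The path has length $D\sqrt W$, but its quadratic variation is only $D^2$. By Theorem~\ref{thm:drift}, this drift changes our replay bound only by a constant factor.

\subsection{Assumptions and definitions}
\begin{assumption}\label{as:f}
The known set $\Z\subset\mathbb R^d$ is compact and convex with Euclidean diameter $D>0$. The functions $f,g_1,\dots,g_K$ are convex on a neighborhood of $\Z$. On $\Z$, each $g_j$ is $G_g$-Lipschitz, and $f$ is $G_f$-Lipschitz and $\mu$-strongly convex, where $\mu\ge0$.
\end{assumption}
\begin{assumption}\label{as:o}
One of the following holds for all $\phi\in\{f,g_1,\dots,g_K\}$, with $(G,L)=(G_f,L_f)$ for $f$ and $(G,L)=(G_g,L_g)$ for the tasks.
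\begin{itemize}
\item[(S)] A query at $x\in\Z$ uses fresh randomness and returns $v$ with $\E v\in\partial\phi(x)$ and $\E\|v\|^2\le G^2$.
\item[(F)] $\phi=\frac1n\sum_{i=1}^n\phi_i$, where each $\nabla\phi_i$ is $L$-Lipschitz on $\Z$. A query $(i,x)$ with $x\in\Z$ returns $\phi_i(x)$ and $\nabla\phi_i(x)$. The components need not be convex.
\end{itemize}
\end{assumption}
A task can be queried once it has arrived, and it may be chosen in reaction to earlier outputs. The constants above and $K$ are known. We assume $\epsilon_g\le G_gD$ in case (S) and $\epsilon_g\le L_gD^2$ in case (F). Write $g_j^*=\min_\Z g_j$, $\underline f=\min_\Z f$, $f_k^*=\min_{\X_k^*}f$ and $\Delta=\max_kf_k^*-\underline f$.

\begin{definition}
A point $x\in\Z$ is $(\epsilon_f,\epsilon_g)$-optimal at stage $k$ if $f(x)\le f_k^*+\epsilon_f$ and $g_j(x)\le g_j^*+\epsilon_g$ for all $j\le k$.
\end{definition}
For $K=1$ this is the criterion of \cite{cao}. Our bounds use the quantities
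\begin{equation}\label{eq:rho}
N=\begin{cases}D^2\max\{G_f^2/\epsilon_f^2,\ G_g^2/\epsilon_g^2\}&\text{(S)},\\ \sqrt n\,D^2\max\{L_f/\epsilon_f,\ L_g/\epsilon_g\}&\text{(F)},\end{cases}
\qquad \rho=1+\min\Big\{K,\frac{\Delta}{\epsilon_f+\mu D^2}\Big\}.
\end{equation}
\begin{definition}
The quadratic variation $V(u_1,\dots,u_q)$ is the maximum of $\sum_l\|u_{i_{l+1}}-u_{i_l}\|^2$ over all increasing sequences of indices $i_1<i_2<\cdots$.
\end{definition}
The notation $\tO$ hides polylogarithmic factors in $K$, in the inverse failure probability $1/\delta$, and in the ratios $GD/\epsilon$ and $LD^2/\epsilon$ of the two levels. It hides no dependence on $d$.

\smallskip\noindent\textbf{Normalization.} In the algorithms and their analysis, we translate so that $0\in\Z$, and replace $f$ by $10(f-f(0))/\epsilon_f$ and $g_j$ by $10(g_j-g_j(0))/\epsilon_g$. Both tolerances become $10$, and $\mu$ and $\Delta$ are rescaled with $f$. Define $r\le D$ by letting $1/r^2$ be the larger rescaled $G^2$ in case (S), and the larger rescaled $L$ in case (F). Put $\kappa=1$ in case (S) and $\kappa=\sqrt n$ in case (F), so that $N=\Theta(\kappa D^2/r^2)$. Let $R\ge2$ be an integer bound, obtained from the Lipschitz constants, on the absolute values of all functions on $\Z$.

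A \emph{constraint} is a function $h=\phi-\tau$ with a known number $\tau$. A point is \emph{feasible} for a set of constraints if $h\le0$ there for all of them, and \emph{acceptable} if $h\le1$ for all of them.

\section{Algorithms}
A subgradient method that steps only on violated constraints takes about $D^2/r^2$ steps, whatever the number of tasks. Checking a task from scratch after each step would cost $D^4/r^4$ samples in total. Estimating only the change of a loss between two points is cheaper, since its cost is proportional to their squared distance. However, errors accumulate along a chain of such estimates. We therefore want to arrange the iterates in a tree that is shallow and has a small sum of squared edge lengths.

\smallskip\noindent\textbf{Estimators on a tree.} The algorithm grows a tree of points of $\Z$ with root $0$ and depth at most a fixed $\bar H=\mathcal O(\log(2KD/r))$. A node $x$ has parent $x^-$ and edge length $e(x)=\|x-x^-\|$. The root is an \emph{anchor}. In case (F), so is every node with $e(x)^2>\sqrt n\,r^2$, and $\phi$ and $\nabla\phi$ are computed exactly at anchors. In case (S) we only use $\phi(0)=0$. The \emph{local oracle} $v$ of a node is the given oracle in case (S). In case (F) it is
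\[
v(y)=\nabla\phi_i(y)-\nabla\phi_i(a)+\nabla\phi(a),
\]
where $i$ is uniform and $a$ is the nearest anchor among the node and its ancestors.

Let $\sigma^2=\kappa\bar H^2/r^2$, and let the integer $m$ be a confidence parameter. At a non-anchor node, $\hat\phi(x)$ is $\hat\phi(x^-)$ plus the median of $m$ averages, each of $1+\lceil256\bar H^2\sigma^2e(x)^2\rceil$ independent copies of
\begin{equation}\label{eq:Y}
Y=\ip{v(x^-+U(x-x^-))}{x-x^-},\qquad U\sim\mathrm{Unif}[0,1].
\end{equation}
In case (F), $\widehat{\nabla\phi}(x)$ is the average of $\lceil128m\sigma^2r^2\rceil$ copies of $v(x)$. Each estimate is computed when first needed and then stored. A task that arrives late fills in only the ancestors of the current node.

\smallskip\noindent\textbf{Testing a node.} Let $x$ be a node in a closed convex set $\Z'\subseteq\Z$, let $\C$ be a set of constraints, and put $\gamma=r^2/16$. The test returns either a point or a \emph{direction} $p$.
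\begin{itemize}
\item[(S)] If $\hat h(x)\le3/4$ for all $h\in\C$, return $x$. Otherwise pick $h$ with $\hat h(x)>3/4$, draw a fresh stochastic subgradient $v$ of $h$ at $x$, and return $p=-\gamma v$.
\item[(F)] Let $q_h(y)=\hat h(x)+\ip{\widehat{\nabla h}(x)}{y-x}+\|y-x\|^2/r^2$. If some $y\in\Z'$ has $q_h(y)\le3/4$ for all $h\in\C$, return $y$. Otherwise the minimax theorem gives a probability vector $\lambda$ with $\sum_h\lambda_hq_h>3/4$ on $\Z'$. Let $v_h$ be the average of $\lceil\sigma^2r^2\rceil$ fresh local oracle calls for $h$ at $x$. Set $v=\sum_h\lambda_hv_h$ and return $p=\Pi_{\Z'}(x-\gamma v)-x$, where $\Pi$ is the Euclidean projection.
\end{itemize}

\noindent\textbf{Updates on several time scales.} Let $T=2^{H-1}$. A \emph{block} of level $\ell\in\{0,\dots,H-1\}$ is an integer interval $(i2^\ell,(i+1)2^\ell]\subseteq(0,T]$. Given steps $w_1,\dots,w_t$ and a center $c$, define
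\begin{equation}\label{eq:update}
S_I(t)=\sum_{i\in I,\ i\le t}w_i,\qquad E_t=\sum_I\|S_I(t)\|^2,\qquad z_t=c+\frac1H\sum_{I\ni t+1}S_I(t),\qquad x_t=\Pi_{\Z'}(z_t),
\end{equation}
where $I$ ranges over blocks. Thus $z_t$ averages $H$ accumulators, and the $\ell$-th one is erased every $2^\ell$ steps. The parent of $x_t$ is $x_{\pi(t)}$, where $\pi(t)$ is $t$ minus the largest power of two that divides $t$.

Algorithm~\ref{alg:phase} combines these pieces into a \emph{phase}. A phase is called repeatedly, with possibly different constraints, and keeps its state between calls.

\begin{algorithm}[t]
\caption{Phase with center $c$ (a tree node) and radius $D'\in[r,D]$}\label{alg:phase}
\begin{algorithmic}[1]
\State Let $H$ be the least positive integer with $2^{H-1}\ge1024H^2D'^2/r^2$
\State Set $T=2^{H-1}$, $B=\gamma T/2$ and $\Z'=\{x\in\Z:\|x-c\|\le D'\}$
\For{each of $m$ epochs}
\State $t\gets0$, $z_0=x_0=c$
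\While{the epoch has not ended}
\State Test $x_t$ on $\Z'$ with the constraints of the current call
\If{the test returns a point} return it to the caller and wait for the next call
\Else
\State Let $\mathbf n$ be the unit vector along $z_t-x_t$, or $0$ if $z_t=x_t$
\State $w_{t+1}\gets\frac14(p-\|p\|\,\mathbf n)$ and $t\gets t+1$
\State If $t=T$ or $E_t>HB$, end the epoch
\State Otherwise compute $z_t,x_t$ by \eqref{eq:update} and attach $x_t$ to the tree below $x_{\pi(t)}$
\EndIf
\EndWhile
\EndFor
\State Report failure
\end{algorithmic}
\end{algorithm}

\subsection{The lifelong bilevel method: stochastic and finite-sum}
A \emph{trial} of level $\theta$ for $(\phi,\C)$ opens a new phase and calls it once with $\C\cup\{\phi-\theta\}$. A point acceptable for this set is a \emph{witness} for $\theta$. Given integers $l<u$ and a witness for $u$, the routine $\textsc{Bisect}(\phi,\C,l,u)$ runs a trial at $\lfloor(l+u)/2\rfloor$, and moves $u$ there on success and $l$ there on failure. It repeats this until $u=l+1$, and returns $u$ with its witness.

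The routine $\textsc{Min}(\phi)$ is $\textsc{Bisect}(\phi,\emptyset,-R-1,0)$ with initial witness $0$, using phases with center $0$ and radius $D$. We let $\tau_j$ be one plus the level returned by $\textsc{Min}(g_j)$, and put $\C_k(\eta)=\{g_j-\tau_j-\eta:j\le k\}$.

Algorithm~\ref{alg:main} keeps one \emph{working phase} open for as long as it can. When that phase fails, it performs a \emph{reset}, which estimates the upper-level value at the two slacks $\eta=1$ and $\eta=2$. Convexity in $\eta$ turns these estimates $a_i,b_i$ into a safe new level $\theta_i$, and strong convexity confines the search to a ball:
\begin{equation}\label{eq:par}
\theta_i=a_i+\frac{a_i-b_i}2+2,\qquad D_i(\theta)^2=\min\Big\{D^2,\ r^2+\frac{4(\theta+a_i-2b_i+3)}{\mu}\Big\}.
\end{equation}
We take $D_i(\theta)=D$ when $\mu=0$.

\begin{algorithm}[t]
\caption{Lifelong simple bilevel method}\label{alg:main}
\begin{algorithmic}[1]
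\State $(a_0,c_0)\gets\textsc{Min}(f)$, $b_0\gets a_0$, $i\gets0$; attach $c_0$ below the root
\State Open a working phase with center $c_0$ and radius $D_0(\theta_0)$
\For{$k=1,\dots,K$}
\State Receive $g_k$, compute $\tau_k$, and call the working phase with $\C_k(2)\cup\{f-\theta_i\}$
\If{it returns a point} output that point as $\hat x_k$
\Else\Comment{reset; a trial of level $\theta$ uses center $c_i$ and radius $D_i(\theta)$}
\State Run trials for $(f,\C_k(1))$ at levels $a_i+2^\ell$, $\ell=1,2,\dots$, until one succeeds
\State $(a_{i+1},c_{i+1})\gets\textsc{Bisect}(f,\C_k(1),a_i+2^{\ell-1},a_i+2^\ell)$
\State $b_{i+1}\gets$ the level from $\textsc{Bisect}(f,\C_k(2),b_i-1,a_{i+1})$, with initial witness $c_{i+1}$
\State $i\gets i+1$; attach $c_i$ below $c_{\pi(i)}$; output $\hat x_k=c_i$
\State Open a new working phase with center $c_i$ and radius $D_i(\theta_i)$
\EndIf
\EndFor
\end{algorithmic}
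\end{algorithm}

\section{Convergence analysis}
We first analyze one phase and then state the complexity bounds. All proofs are in the appendix.

\subsection{High probability guarantees for one phase}
Call the estimates at a node $x$ \emph{accurate} if $|\hat\phi(x)-\phi(x)|\le1/8$ and, in case (F), $\|\widehat{\nabla\phi}(x)-\nabla\phi(x)\|\le1/(4r)$.

\begin{lemma}\label{lem:est}
The estimates of one function at a non-root node $x$ take $\mathcal O(m\bar H^4\kappa(1+e(x)^2/r^2))$ queries. The root takes $n$ queries in case (F) and none in case (S). Each such computation has an exceptional event of conditional probability at most $3e^{-m/8}$, and all estimates are accurate if none of these events occurs.
\end{lemma}

\begin{lemma}\label{lem:test}
When the test returns a direction $p$, there are random $\zeta$ and $\beta\ge0$ that satisfy, conditionally on everything before the fresh samples, $\E\zeta=0$, $\E\|\zeta\|^2\le\gamma^2/r^2$ and $\E\beta\le\gamma^2/r^2$. If the estimates are accurate, then a returned point is acceptable, and a returned direction satisfies, for every feasible $u\in\Z'$,
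\begin{equation}\label{eq:cut}
\ip p{u-x}-\tfrac12\|p\|^2\ \ge\ \tfrac\gamma2-\beta+\ip\zeta{u-x}.
\end{equation}
\end{lemma}

The next lemma is the core of the paper. A phase has a fixed price, and it fails only when no slowly varying feasible path exists.

\begin{lemma}\label{lem:phase}
Consider a phase with center $c$ and radius $D'$.
\begin{itemize}
\item[(i)] However many calls it serves, it queries each function at most $\mathrm{poly}(m,\bar H)\,\kappa D'^2/r^2$ times, apart from the estimates at $c$ and its ancestors.
\item[(ii)] The following holds outside an exceptional event of conditional probability at most $2^{-m}$. If the estimates are accurate and the phase fails in its $q$-th call, then all points $u_1,\dots,u_q\in\Z'$ that are feasible for the respective calls have $V(u_1,\dots,u_q)>D'^2$.
\end{itemize}
\end{lemma}

\subsection{Complexity results for growing and drifting lower levels}
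In the following results, $m$ is a sufficiently large logarithmic quantity, specified in Appendix~\ref{app:ub}.

\begin{theorem}[Growing lower level]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:o} hold, and let $\X_K^*\neq\emptyset$. With probability at least $1-\delta$, the output $\hat x_k$ of Algorithm~\ref{alg:main} is $(\epsilon_f,\epsilon_g)$-optimal at stage $k$ for every $k\le K$, and the total number of queries to each of $f,g_1,\dots,g_K$ is
\[
\tO(\rho N)\quad\text{in case (S)},\qquad\qquad\tO(n+\rho N)\quad\text{in case (F)}.
\]
\end{theorem}

For $K=1$ these are the convex rates of \cite{cao}, apart from the initial passes over the data. The theorem keeps those rates per task for every $K$, as long as $\Delta=\mathcal O(\epsilon_f+\mu D^2)$. Case (S) needs no smoothness, function values or light tails, and it uses each sample once.

If the tasks conflict, a natural lower-level objective is the worst excess loss $\Phi_k=\max_{j\le k}(g_j-g_j^*)$. Its set of minimizers is the set in \eqref{eq:prob} whenever the latter is nonempty.

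\begin{corollary}[Conflicting tasks]\label{cor:conflict}
Let Assumptions~\ref{as:f} and~\ref{as:o} hold and let $\alpha\in(0,1]$. Define $f_k^*$, $\Delta$ and $\rho$ using $\X_k^*=\argmin_\Z\Phi_k$. There is an algorithm that, with probability at least $1-\delta$, achieves
\[
f(\hat x_k)\le f_k^*+\epsilon_f,\qquad\Phi_k(\hat x_k)\le(1+\alpha)\min_\Z\Phi_k+\epsilon_g\qquad\text{for all }k\le K,
\]
with the query bounds of Theorem~\ref{thm:main} multiplied by $\alpha^{-1}\mathrm{polylog}(2/\alpha)$.
\end{corollary}

Now let tasks retire: task $j$ is live during the stages $j,\dots,j'$, where $j'$ is not announced in advance.

\begin{theorem}[Drifting lower level]\label{thm:drift}
Let Assumptions~\ref{as:f} and~\ref{as:o} hold with $f=0$, and suppose that at each stage the live tasks have a common minimizer. There is an algorithm for which the following holds with probability at least $1-\delta$. Each output is $\epsilon_g$-optimal for all live tasks. Moreover, for every $j$ and every choice of common minimizers $u_k$ at the stages $k=j,\dots,j'$, task $j$ is queried
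\[
\tO\Big(N\Big(1+\frac{V(u_j,\dots,u_{j'})}{D^2}\Big)\Big)
\]
times, plus $n$ times in case (F).
\end{theorem}

\subsection{Lower bounds}
We give the two levels the same scale. In case (S), let $G_f/\epsilon_f=G_g/\epsilon_g$ and $Q=G_gD/\epsilon_g$, so that $N=Q^2$. In case (F), let $L_f/\epsilon_f=L_g/\epsilon_g$, $G_f=L_fD$, $G_g=L_gD$ and $Q^2=L_gD^2/(\sqrt n\,\epsilon_g)$, so that $N=nQ^2$.

\begin{theorem}[Lower bounds]\label{thm:lb}
There is an absolute constant $C$ with the following property. Let $P\ge1$ be an integer, $Q\ge C$ and $K\ge CPQ^2$. Consider either
\begin{itemize}
\item[(i)] the setting of Theorem~\ref{thm:main} with $\Delta\le4P(\epsilon_f+\mu D^2)$, where $CP(1+\mu D^2/\epsilon_f)\le Q$; or
\item[(ii)] the setting of Theorem~\ref{thm:drift} with a solution path of quadratic variation at most $(P-1)D^2$.
\end{itemize}
For every randomized algorithm that makes at most $KPN/C$ queries in total, there is an instance, fixed in advance and of dimension polynomial in $K$ and $n$, on which some output is incorrect with probability greater than $1/3$. This holds even if $f$ and all $g_j^*$ are known and, in case (S), the oracle returns exact values and subgradients.
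\end{theorem}

In (i) we have $\rho\le5P$, so the average task needs $\Omega(\rho N)$ queries. In case (S) every instance has $\Delta\le Q\epsilon_f$, so the condition in (i) removes only a constant factor at the top of the range of $\Delta$.

Part (ii) with $P=1$ involves no retirement, and it measures the price of being correct at every stage. With exact Lipschitz oracles, the final model alone takes $\tO(\epsilon_g^{-2/3})$ queries per task on these instances \cite{ball,bias}, whereas the whole sequence takes $\Omega(\epsilon_g^{-2})$. For smooth tasks with $n=1$, the bound $\Omega(1/\epsilon_g)$ excludes the accelerated rate that is available for a single bilevel problem \cite{fcbio}.

\begin{remark}[Scope]
Unlike the methods of \cite{cao}, ours use projections, and in case (F) they solve explicit convex subproblems. Nonconvex upper levels are not covered. The finite-sum lower bound uses nonconvex components when $n\ge16$. We have not optimized the logarithmic factors, and we report no experiments.
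\end{remark}

\appendix
\section*{Appendix}
\section{Supporting lemmas}
\subsection{Proof of Lemma~\ref{lem:est}}
The restriction of $\phi$ to an edge is convex and Lipschitz. At almost every point, its derivative equals the inner product of any subgradient with $x-x^-$. Hence the variable in \eqref{eq:Y} has mean $\phi(x)-\phi(x^-)$.

In case (S), $\E Y^2\le e(x)^2/r^2$. In case (F), every edge between a non-anchor node $x$ and its anchor $a$ has length at most $n^{1/4}r$. So each $y\in[x^-,x]$ lies within $\bar Hn^{1/4}r$ of $a$, and $\|v(y)-\nabla\phi(a)\|\le\sigma$. In both cases $\mathrm{Var}\,Y\le\sigma^2e(x)^2$.

By Proposition~\ref{prop}(i), the edge estimate has error at most $1/(8\bar H)$, except with probability $e^{-m/8}$. A value estimate adds at most $\bar H$ such errors. In case (F), $\|v(x)-\nabla\phi(x)\|\le2\sigma$, so Proposition~\ref{prop}(ii) bounds the gradient error by $1/(4r)$, except with probability $2e^{-m}$. The query count follows from the batch sizes, and from $n<\sqrt n\,e(x)^2/r^2$ at a non-root anchor.\qed

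\subsection{Proof of Lemma~\ref{lem:test}}
\textbf{Case (S).} Put $\bar v=\E v$, $\zeta=-\gamma(v-\bar v)$ and $\beta=\frac12\|p\|^2$. The moment bounds follow from $\E\|v\|^2\le1/r^2$. With accurate estimates, a returned point has $h(x)\le7/8$ for all $h$. Otherwise the chosen constraint has $h(x)>1/2$, and
\[
\ip{p-\zeta}{u-x}=\gamma\ip{\bar v}{x-u}\ge\gamma(h(x)-h(u))\ge\gamma/2,
\]
which is \eqref{eq:cut}.

\smallskip\noindent\textbf{Case (F).} Put $\bar v=\sum_h\lambda_h\nabla h(x)$, $\zeta=-\gamma(v-\bar v)$ and $\beta=\|\zeta\|^2$. Each $v_h$ is unbiased with variance at most $1/r^2$, which gives the moment bounds.

Let $l_h(y)=h(x)+\ip{\nabla h(x)}{y-x}$. Accuracy, smoothness and the inequality $\|y-x\|/(4r)\le\frac1{32}+\|y-x\|^2/(2r^2)$ give
\[
h(y)-\frac14\ \le\ q_h(y)\ \le\ l_h(y)+\frac{3\|y-x\|^2}{2r^2}+\frac14.
\]
The left inequality shows that a returned point is acceptable. Otherwise let $l=\sum_h\lambda_hl_h$ and $y=x+p$. The right inequality gives $l(y)\ge\frac12-3\|p\|^2/(2r^2)$, and convexity gives $l(u)\le0$. The projection satisfies $\ip{p+\gamma v}{u-y}\ge0$. Therefore
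\begin{align*}
\ip p{u-x}&\ge\|p\|^2+\gamma\ip v{y-u}
=\|p\|^2+\gamma\big(l(y)-l(u)\big)-\ip\zeta p+\ip\zeta{u-x}\\
&\ge\Big(1-\frac3{32}-\frac14\Big)\|p\|^2+\frac\gamma2-\|\zeta\|^2+\ip\zeta{u-x},
\end{align*}
which implies \eqref{eq:cut}.\qed

\subsection{Proof of Lemma~\ref{lem:phase}}
Translate so that $c=0$, and fix an epoch. The choice of $H$ gives $B\ge32H^2D'^2$. Its minimality gives $T\le2048H^2D'^2/r^2$ and $H=\mathcal O(\log(2D'/r))$. The nodes of the epoch lie fewer than $H$ levels below $c$.

\smallskip\noindent\textbf{(i)} Let $1\le t<T$, and let $2^\nu$ be the largest power of two dividing $t$. Then $J_t=(\pi(t),t]$ is a block. The level-$\ell$ term of $z_t$ is the sum of the $w_i$ with $2^\ell\lfloor t/2^\ell\rfloor<i\le t$. For $\ell\le\nu$, this sum is empty for both $t$ and $\pi(t)$. For $\ell>\nu$, the two sums start at the same index. Hence
\[
z_t-z_{\pi(t)}=\frac{H-1-\nu}{H}\sum_{i\in J_t}w_i.
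\]
The blocks $J_1,\dots,J_t$ are distinct and are complete at time $t$. Since projections are nonexpansive, whenever the node $x_t$ is created we have
\[
\sum_{i\le t}\|x_i-x_{\pi(i)}\|^2\le E_t\le HB.
\]
By Lemma~\ref{lem:est}, the estimates of the epoch cost $\mathcal O(m\bar H^4\kappa(T+HB/r^2))$ queries per function. At most $T$ tests draw fresh samples, and each draws $\mathcal O(\kappa\bar H^2)$ per function. Summing over $m$ epochs proves (i).

\smallskip\noindent\textbf{(ii)} Let $p_i,\zeta_i,\beta_i$ belong to step $i$, which is taken from $x_{i-1}$. Terms for steps that are never taken are set to zero. Define
\[
\Xi=\sum_i\beta_i+D'\sqrt H\Big(\sum_I\Big\|\sum_{i\in I}\zeta_i\Big\|^2\Big)^{1/2}+\Big|\sum_i\ip{\zeta_i}{x_{i-1}}\Big|.
\]
Martingale differences are orthogonal, each step lies in $H$ blocks, $\|x_{i-1}\|\le D'$, and $T\gamma^2/r^2=B/8$. So, conditionally on the history before the epoch,
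\[
\E\,\Xi\le B/8+2HD'\sqrt{B/8}\le B/4,\qquad\text{and hence}\qquad\PP(\Xi\ge7B/8)\le2/7.
\]
The exceptional event is that all $m$ epochs end with $\Xi\ge7B/8$. It has probability at most $2^{-m}$, and it does not depend on any choice of feasible points.

Suppose the estimates are accurate and the epoch ends after step $t$. Suppose also that $u_1,\dots,u_t\in\Z'$ are feasible at the respective steps, with $V(u_1,\dots,u_t)\le D'^2$. We show that $\Xi\ge7B/8$. This proves (ii), because a sequence indexed by calls yields one indexed by steps through omissions and repetitions, which do not increase $V$.

\emph{Step 1: the domain.} Write $x=x_{i-1}$ and $z=z_{i-1}$. The projection gives $\ip{\mathbf n}{z-u_i}\ge\|z-x\|$, so
\[
4\ip{w_i}{u_i-z}=\ip{p_i}{u_i-x}+\ip{p_i}{x-z}+\|p_i\|\ip{\mathbf n}{z-u_i}\ge\ip{p_i}{u_i-x}.
\]
Also $\|w_i\|\le\|p_i\|/2$. Together with \eqref{eq:cut}, this yields
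\begin{equation}\label{eq:s1}
\ip{w_i}{u_i-z_{i-1}}-\tfrac12\|w_i\|^2\ge\tfrac14\Big(\tfrac\gamma2-\beta_i+\ip{\zeta_i}{u_i-x_{i-1}}\Big).
\end{equation}

\emph{Step 2: the energy.} Step $i$ changes the sums of exactly the $H$ blocks that contain $i$. By \eqref{eq:update}, $E_i-E_{i-1}=2H\ip{w_i}{z_{i-1}}+H\|w_i\|^2$. Summing \eqref{eq:s1} therefore gives
\begin{equation}\label{eq:s2}
\sum_{i\le t}\ip{w_i}{u_i}\ge\frac{E_t}{2H}+\frac14\sum_{i\le t}\Big(\frac\gamma2-\beta_i+\ip{\zeta_i}{u_i-x_{i-1}}\Big).
\end{equation}

\emph{Step 3: the feasible path.} Consider the blocks $I$ with $\min I\le t$. For the top block put $y_I=u_1$. For any other block put $y_I=u_{\min I}-u_{\min I^+}$, where $I^+$ is the block of the next level that contains $I$. Then $u_i=\sum_{I\ni i}y_I$. At each level below the top, the nonzero $y_I$ are increments of $u$ over disjoint time intervals. Hence $\sum_I\|y_I\|^2\le HD'^2$. By Cauchy--Schwarz, all vectors $\xi_1,\dots,\xi_t$ satisfy
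\[
\Big|\sum_{i\le t}\ip{\xi_i}{u_i}\Big|\le D'\sqrt H\Big(\sum_I\Big\|\sum_{i\in I,\ i\le t}\xi_i\Big\|^2\Big)^{1/2}.
\]
With $\xi_i=w_i$, the left side of \eqref{eq:s2} is at most $D'\sqrt{HE_t}\le E_t/(4H)+H^2D'^2$. With $\xi_i=\zeta_i$, the last sum in \eqref{eq:s2} is at least $\gamma t/2-\Xi$. Therefore
\[
\frac{E_t}H+\frac{\gamma t}2\le4H^2D'^2+\Xi\le\frac B8+\Xi.
\]
The epoch has ended, so the left side is at least $B$. Thus $\Xi\ge7B/8$.\qed

\section{Proofs of the upper bounds}\label{app:ub}
Call a run \emph{good} if no exceptional event of Lemma~\ref{lem:est} or Lemma~\ref{lem:phase} occurs. Take $\alpha=1$ except in Corollary~\ref{cor:conflict}. Until the first exceptional event, the arguments below bound the number of phases by a polynomial in $K$, $\log R$ and $1/\alpha$. The number of estimates is then at most $m$ times a polynomial in these quantities and $D/r$. A union bound over that many phases and estimates shows that, for a suitable $m=\mathcal O(\log(KRD/(r\alpha\delta)))$, the run is good with probability at least $1-\delta$. From now on we consider a good run.

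\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:test}, every point returned by a phase is acceptable. By Lemma~\ref{lem:phase}(ii) with a constant sequence, a phase fails only if no point of its domain $\Z'$ is feasible for all its calls. Consequently $\textsc{Min}(\phi)$ returns a level $\theta$ with $\theta-1<\min_\Z\phi\le\theta+1$. In particular,
\begin{equation}\label{eq:tau}
g_j^*\le\tau_j<g_j^*+2.
\end{equation}
Let $h_k=\max_{j\le k}(g_j-\tau_j)$, with $h_0=-\infty$. For $\eta\ge0$ define
\[
F_k(\eta)=\min\{f(x):x\in\Z,\ h_k(x)\le\eta\}.
\]
This function is convex and nonincreasing in $\eta$, and nondecreasing in $k$. By \eqref{eq:tau}, $F_k(0)\le f_k^*$.

\smallskip\noindent\textbf{Invariant.} Let $k_i$ be the stage of reset $i$, with $k_0=0$. We claim that $b_i\le a_i$ and
\begin{equation}\label{eq:inv}
F_{k_i}(1)>a_i-1,\quad F_{k_i}(2)>b_i-1,\quad F_{k_i}(3)\le b_i+1,\quad h_{k_i}(c_i)\le2,\quad f(c_i)\le a_i+1.
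\end{equation}
For $i=0$ this is the guarantee of $\textsc{Min}(f)$. Assume it for $i$. If $u\in\Z$ has $h_{k_i}(u)\le2$, then so does the midpoint of $u$ and $c_i$. Strong convexity gives $b_i-1<\frac12(f(u)+a_i+1)-\frac\mu8\|u-c_i\|^2$, that is,
\begin{equation}\label{eq:local}
\tfrac\mu4\|u-c_i\|^2\le f(u)+a_i-2b_i+3.
\end{equation}
Thus, for $k\ge k_i$ and $\eta\in\{1,2\}$, the ball of radius $D_i(\theta)$ around $c_i$ contains every $u\in\Z$ with $h_k(u)\le\eta$ and $f(u)\le\theta$. A failure at stage $k$, with slack $\eta$ and level $\theta$, therefore implies $F_k(\eta)>\theta$.

Suppose the working phase fails at stage $k=k_{i+1}$. Then $F_k(1)\ge F_k(2)>\theta_i\ge a_i+2$. The doubling search stops after $\mathcal O(\log R)$ trials, since no level $\theta\ge R$ can fail. The first bisection starts from $a_i+2^{\ell-1}<F_k(1)$, and the second from $b_i-1<F_k(2)$. Each keeps a strict lower bound and a witness. This gives \eqref{eq:inv} for $i+1$, and $b_{i+1}\le a_{i+1}$.

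\smallskip\noindent\textbf{Correctness.} By convexity of $F_{k_i}$ and \eqref{eq:inv}, for $k\ge\max\{k_i,1\}$,
\[
f_k^*\ge F_{k_i}(0)\ge\tfrac32F_{k_i}(1)-\tfrac12F_{k_i}(3)>a_i+\tfrac12(a_i-b_i)-2=\theta_i-4.
\]
Every output, whether it comes from the working phase or from a reset, has $f(\hat x_k)\le\theta_i+1$ for the current $i$, and $h_k(\hat x_k)\le3$. Hence $f(\hat x_k)\le f_k^*+5$ and, by \eqref{eq:tau}, $g_j(\hat x_k)\le g_j^*+5$ for $j\le k$. Both errors are within the tolerance $10$.

\smallskip\noindent\textbf{Number of resets.} We have $a_{i+1}+1\ge f(c_{i+1})\ge F_{k_{i+1}}(2)>\theta_i$, so
\begin{equation}\label{eq:prog}
a_{i+1}-a_i>1+\tfrac12(a_i-b_i).
\end{equation}
All $a_i$ lie in $[\underline f-1,\underline f+\Delta+1]$. The number $q$ of resets is therefore at most $\min\{K,\Delta+2\}$.

\smallskip\noindent\textbf{Number of queries.} Define
\[
\Gamma=\min\{qD^2,\ qr^2+24(\Delta+2)/\mu\},
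\]
with $\Gamma=qD^2$ if $\mu=0$. We claim $\Gamma=\mathcal O(\rho D^2)$. The first term shows this when $\mu D^2\le10$, and also when $\rho=1+K$. If $\mu D^2>10$, then $(\Delta+2)/\mu\le D^2+\Delta/\mu$. It remains to bound $qr^2$. In case (S), $\Delta\le D/r$ gives $qr^2\le3D^2$. In case (F), $\mu\le1/r^2$ gives $qr^2\le(\Delta+2)/\mu$. This proves the claim.

Fix $i<q$. There are $\mathcal O(\log R)$ phases with center $c_i$, and all their levels are at most $a_i+2(a_{i+1}-a_i)$. For the trials, this follows from $a_{i+1}>a_i+2^{\ell-1}$. For the working phase, it follows from $\theta_i<a_{i+1}+1$. By \eqref{eq:par} and \eqref{eq:prog}, their squared radii are at most
\[
\min\{D^2,\ r^2+24(a_{i+1}-a_i)/\mu\},
\]
and these bounds sum over $i<q$ to at most $\Gamma$. A given function takes part in $\mathcal O(\log R)$ further phases of radius at most $D$, namely those of its own call to \textsc{Min} and the last working phase. By Lemma~\ref{lem:phase}(i), all the phases cost $\tO(\kappa(\Gamma+D^2)/r^2)=\tO(\rho N)$ queries per function.

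Finally we count the estimates at the centers, which have depth at most $2+\log_2K$. If $\mu>0$ and $i<i'$, then \eqref{eq:local} with $u=c_{i'}$ and \eqref{eq:prog} give $\|c_{i'}-c_i\|^2\le20(a_{i'}-a_i)/\mu$. The intervals $(\pi(i),i]$ of any one length are disjoint. Hence, for all $\mu\ge0$,
\[
\sum_{i=1}^q\|c_i-c_{\pi(i)}\|^2\le(1+\log_2K)\,\Gamma.
\]
Also $qr^2\le\Gamma$ and $\|c_0\|\le D$. By Lemma~\ref{lem:est}, the centers cost $\tO(\rho N)$ queries per function. The root adds $n$ in case (F).\qed

\subsection{Proof of Corollary~\ref{cor:conflict}}
Write $\Phi_k^*=\min_\Z\Phi_k$, which is nondecreasing in $k$. Keep a slack $\eta$, initially $0$, and an auxiliary phase with center $0$ and radius $D$. At stage $k$, call this phase with $\C_k(\eta)$. If it fails, replace $\eta$ by $(1+\alpha)\eta+1$, open a new auxiliary phase, and repeat the call.

By \eqref{eq:tau}, a failure implies $\eta<\Phi_k^*\le2R$, and a success implies $\Phi_k^*\le\eta+3$. So $\eta$ changes $\mathcal O(\alpha^{-1}\log R)$ times, and after the successful call
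\[
\Phi_k^*\le\eta+3\le(1+\alpha)\Phi_k^*+4.
\]
Now run Algorithm~\ref{alg:main} with $\tau_j+\eta+3$ in place of $\tau_j$. Restart it whenever $\eta$ changes, treating the tasks already present as arriving together. The new constraints hold on $\argmin_\Z\Phi_k$, so $F_k(0)\le f_k^*$. This is the only use that the previous proof made of a common minimizer. That proof therefore gives $f(\hat x_k)\le f_k^*+5$ and $\Phi_k(\hat x_k)\le\eta+8\le(1+\alpha)\Phi_k^*+9$, and it bounds the queries for each value of $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:drift}}
Compute $\tau_j$ when task $j$ arrives. At each stage, call a phase with center $0$ and radius $D$ on the constraints $g_j-\tau_j$ of the live tasks. If it fails, open a new such phase and repeat the call. Every output has $g_j\le g_j^*+3$ for the live tasks.

By Lemma~\ref{lem:phase}(ii), a phase that opens at stage $k$ and fails at stage $k'$ has $V(u_k,\dots,u_{k'})>D^2$ for all choices of common minimizers. In particular $k'>k$, so there are at most $K$ of these phases. Among those that serve a stage in $[j,j']$, all but the first and last open and fail within $[j,j']$. Their stage intervals overlap only at endpoints, and $V$ is superadditive over such intervals. Hence at most $2+V(u_j,\dots,u_{j'})/D^2$ of them query task $j$. Applying Lemma~\ref{lem:phase}(i) to these phases and to those of $\textsc{Min}(g_j)$ completes the proof.\qed

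\section{Proof of Theorem~\ref{thm:lb}}
Each late task forces a small move in a direction that could not have been predicted. The move violates one early task, and the learner must search for it. The notation of this appendix is independent of that of the algorithms.

\smallskip\noindent\textbf{Parameters.} We first prove (i). Rescale so that $\epsilon_f=\epsilon_g=1$ and $D=\sqrt2$, and take $\Z=\{x\ge0:\|x\|\le1\}$. Then $G_g=Q/\sqrt2$ in case (S), where we set $n=1$, and $L_g=\sqrt n\,Q^2/2$ in case (F). Put
\[
s=13/Q,\qquad\omega=1+\mu/2,\qquad M=\lfloor1/(64s^2)\rfloor,\qquad J=K-MP.
\]
For large $C$ we have $M\ge1$, $P\omega\le1/(8s)$ and $J\ge K/2\ge16/s^2$. Let $\psi(z)=3z_+/s$ in case (S) and $\psi(z)=\frac14L_gz_+^2$ in case (F), where $z_+=\max\{z,0\}$.

\smallskip\noindent\textbf{Sign vectors.} We define a \emph{null} and a \emph{planted} distribution on $\{-1,0,1\}^n$. If $n<16$, the null vector is zero, the planted vector is all ones, and we put $m_0=0$.

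If $n\ge16$, let $n'=2\lfloor n/2\rfloor$, $k_0=\lfloor\sqrt{n'}/4\rfloor$ and $m_0=\lfloor n'/4\rfloor$. The first $n'$ entries are a uniformly random arrangement of signs, with $n'/2$ plus signs for a null vector and $n'/2+k_0$ for a planted one. A remaining entry is zero.

In either case a null vector has mean $0$, a planted vector has mean $\bar\chi\ge1/(5\sqrt n)$, and
\begin{equation}\label{eq:height}
m_0+1\ge n/16,\qquad\psi(s/2)\ge\bar\chi\,\psi(s/2)>1.
\end{equation}
Adaptively reading $m_0$ entries distinguishes the two distributions with advantage at most $1/4$. This is trivial when $m_0=0$. Otherwise the entries read are draws without replacement. Under the null distribution, each of the first $m_0$ draws is a plus with conditional probability in $[1/3,2/3]$. Planting changes that probability by at most $4k_0/(3n')$. The bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ and the chain rule give total divergence at most $8m_0k_0^2/n'^2\le1/8$. Pinsker's inequality gives the claim.

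Let $U=MPJ(m_0+1)/128$. For large $C$, $U\ge KPN/C$. We show that $U$ queries do not suffice.

\smallskip\noindent\textbf{The instance.} The vector $x$ has one coordinate called $y$. For each $t\le MP$, it also has coordinates $b(t,1),\dots,b(t,J)$ and a separate group of $W=\lceil16U/s^2\rceil$ coordinates. Independently for each $t$, choose $a(t)$ uniformly from that group, and $j_t$ uniformly from $\{1,\dots,J\}$. Given these choices, draw independent sign vectors $\chi_{t,j}$, planted if $j=j_t$ and null otherwise. Define the \emph{traps}
\[
\psi_{t,j}(x)=\psi\big(x_{a(t)}-x_{b(t,j)}-s\big).
\]
For $j\le J$, task $j$ is $g_j=\max_t\chi_{t,j}\psi_{t,j}$ in case (S). Its oracle returns the value, together with the gradient of the first maximizing term if the value is positive and zero otherwise. In case (F), the components of task $j$ are $g_{j,i}=\sum_t\chi_{t,j,i}\psi_{t,j}$, so that $g_j=\bar\chi\sum_{t:j_t=j}\psi_{t,j}$.

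Split the indices $t$ into consecutive \emph{rounds} $p=0,\dots,P-1$ of size $M$. For $t$ in round $p$, define
\[
g_{J+t}(x)=\psi\big(4s(p+1)-y/\omega-x_{a(t)}\big),\qquad\text{and let}\qquad f(x)=\frac ys+\frac\mu2\|x\|^2.
\]
In case (F), these functions have $n$ identical components.

All tasks are convex and nonnegative. Each linear form inside $\psi$ has norm at most $\sqrt2$, and the traps within one task use disjoint coordinates. So the tasks are $G_g$-Lipschitz in case (S), and have $L_g$-smooth components in case (F). In the latter case each task has zero gradient at a point of $\Z$ exhibited below, so it is $L_gD$-Lipschitz on $\Z$. Since $\mu\le1/(4s)$, the function $f$ also obeys its bounds.

\smallskip\noindent\textbf{What a correct output reveals.} Let $u^{(p)}$ have $y=4s\omega p$, have $x_{a(t)}=x_{b(t,j_t)}=4s$ for all $t$ in round $p$, and be zero elsewhere. Its squared norm is at most $16s^2\omega^2P^2+32s^2M\le3/4$. All tasks up to the end of round $p$ vanish at $u^{(p)}$. Thus every $g_j^*=0$, the set $\X_K^*$ is nonempty, and $f_k^*\le4\omega p+\mu/2$ during round $p$. In particular $\Delta\le4P(1+\mu D^2)$.

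Let $x$ be a correct output at stage $J+t$, with $t$ in round $p$. Upper-level optimality gives $y/\omega\le s(4p+1)$. Then $g_{J+t}(x)\le1$ and \eqref{eq:height} give $x_{a(t)}>5s/2$. Finally $g_{j_t}(x)\le1$ and \eqref{eq:height} give
\begin{equation}\label{eq:name}
x_{b(t,j_t)}>s.
\end{equation}
A point of $\Z$ has at most $1/s^2$ coordinates larger than $s$. A correct output therefore names a short list that contains $j_t$.

\smallskip\noindent\textbf{The cost of finding $j_t$.} Run an algorithm with budget $U$ on the random instance. Choose $t$ so that the expected number of queries in stage $J+t$ is at most $U/(MP)$. With probability at least $7/8$, this stage uses at most $q=8U/(MP)=J(m_0+1)/16$ queries.

Modify the experiment by omitting all traps with index $t$ from the answers given before stage $J+t$. In the modified experiment, the earlier queries are independent of $a(t)$. The probability that one of them has $x_{a(t)}>s$ is at most $U/(s^2W)\le1/16$. If none does, the omitted traps contribute nothing to those answers, because $x\ge0$, and the two experiments agree.

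In the modified experiment, let $\PP_j$ be the law conditional on $j_t=j$. Let $\PP_0$ be the law when all of $\chi_{t,1},\dots,\chi_{t,J}$ are null. Let $A_j$ be the event that, within its first $q$ queries, stage $J+t$ either queries task $j$ more than $m_0$ times, or ends with an output satisfying $x_{b(t,j)}>s$.

The laws $\PP_j$ and $\PP_0$ differ only in the distribution of $\chi_{t,j}$, and $A_j$ can be decided by reading at most $m_0$ entries of that vector. Hence $\PP_j(A_j)\le\PP_0(A_j)+1/4$. On any run, at most $q/(m_0+1)+1/s^2\le J/8$ of the events $A_j$ occur. Therefore
\[
\frac1J\sum_{j=1}^J\PP_j(A_j)\le\frac18+\frac14.
\]
By \eqref{eq:name}, the output at stage $J+t$ of the original experiment is correct with probability at most $\frac18+\frac1{16}+\frac38<\frac23$. Averaging gives a fixed instance with the same bound. Its dimension is $1+MP(J+W)$. This proves (i).

\smallskip\noindent\textbf{Part (ii).} Remove $f$ and $y$, set $g_{J+t}(x)=\psi(4s-x_{a(t)})$, and retire the tasks of a round when the next round begins. The condition $P\omega\le1/(8s)$ is no longer needed. The point $u^{(p)}$ minimizes all live tasks in round $p$, and $u^{(0)}$ also serves for the first $J$ stages. This path changes $P-1$ times, so its quadratic variation is at most $(P-1)D^2$. A correct output still satisfies \eqref{eq:name}, and the rest of the argument is unchanged.\qed

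\section{Concentration inequalities}
\begin{proposition}\label{prop}
(i) Let $Y$ have variance at most $\varsigma^2$, and let $b\ge4\varsigma^2/\eta^2$. The median of $m$ independent averages of $b$ independent copies of $Y$ is within $\eta$ of $\E Y$ with probability at least $1-e^{-m/8}$.

(ii) {\rm\cite[Theorem 3.5]{pin}} If $X_1,\dots,X_b$ are independent mean-zero Euclidean vectors with $\|X_i\|\le\varsigma$, then $\PP(\|\frac1b\sum_iX_i\|\ge\eta)\le2\exp(-b\eta^2/(2\varsigma^2))$.
\end{proposition}
For (i), each average misses with probability at most $1/4$ by Chebyshev's inequality. By Hoeffding's inequality, at least half of them miss with probability at most $e^{-m/8}$.

\end{document}
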